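\documentclass[11pt, onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathrm{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathrm{sym}(N)}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\semi}{\mathrm{sc}}

\begin{document}
\title{Efficient Recovery of Subspace Projection Matrices and Other Symmetric Matrices at the Dimension of Their Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The projection matrices of $s$ dimensional subspaces of $\R^N$ form one orbit of the orthogonal group, of dimension $s(N-s)$. We show that the orbit dimension governs the efficient recovery of every real symmetric matrix, whatever its rank. For fixed $\varepsilon>0$ and large $N$, one algorithm recovers any fixed non-scalar symmetric matrix, with high probability, from $1+\varepsilon$ times its orbit dimension in Gaussian measurements. The algorithm is given a bound on the norm and nothing else about the spectrum. Its time, in real arithmetic, is polynomial in $N$ and in the number of digits required, and it is stable under noise and model error. Fewer measurements than the orbit dimension cannot suffice. When the number of measurements is proportional to $N^2$, the noise level is positive, and the spectrum is bounded and has a limit, the same iteration comes arbitrarily close to the smallest mean square error achievable on the orbit by any method, at every sampling rate. Both results follow from an area formula for free Fisher information.
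\end{abstract}

\section{Introduction}
\label{sec:intro}
Compressive signal processing rests on the expectation that the number of measurements should follow the intrinsic dimension of a signal. Up to constant or logarithmic factors, this is established for low rank matrices \cite{RFP,CP} and for well-conditioned manifolds \cite{BW}.

A subspace projection matrix has more structure than its rank expresses, since its nonzero eigenvalues coincide. Shen and Gu \cite{SG} used this structure to prove a restricted isometry property (RIP) with $O(s(N-s)\log N)$ measurements, and left recovery algorithms to future work. The benefit of the structure is a constant factor. At $s=N/2$, projection matrices have $N^2/4$ degrees of freedom, while symmetric matrices of the same rank have about $3N^2/8$. An order bound cannot detect this difference. The underlying question is whether an efficient algorithm can collect all of it, for projection matrices and for any other pattern of repeated eigenvalues.

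Convex relaxation needs about three times the degrees of freedom when the rank is small \cite{DGM}. Romanov and Gavish \cite{RG} observed numerically that approximate message passing (AMP) comes close to the degrees of freedom of low rank matrices, and conjectured that this bound is tight. For rank proportional to $N$, Maillard et al.\ \cite{MTMKZ} predicted the optimal error under a known Wishart prior and gave an AMP algorithm that matches it numerically. Xu et al.\ \cite{XMZK} proved a variational formula for the optimal error, without computational constraints. Their priors exclude repeated nonzero eigenvalues.

In this work, we show that one algorithm, which does not know the spectrum, recovers any fixed non-scalar symmetric matrix of large size from $1+\varepsilon$ times its orbit dimension in Gaussian measurements. For bounded spectra, positive noise, and $m$ proportional to $N^2$ measurements, we also show that neither unlimited computation nor knowledge of the spectrum improves on its asymptotic error.

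Several ingredients come from earlier work. The algorithm is a variant of AMP \cite{DMM}, whose thresholds are linked to denoising in \cite{DJM,BMN}. Its analysis uses Gaussian conditioning \cite{Bolt,BM}, in a non-asymptotic form close to \cite{LW}. The eigenvalue shrinkers are regularized versions of those in \cite{BABP,GD}, and the limiting denoising error appears in \cite{PBM}. The lower bound follows the area argument of \cite{RP}. What we add is the inequality of Lemma \ref{area}, which rules out an obstruction at every noise level, denoising bounds that are uniform over all spectra, and a restart argument that gives arbitrary precision from one set of measurements.

\section{Main result}
\label{sec:main}
Let $\Sym$ be the space of real symmetric $N\times N$ matrices with the Frobenius inner product. We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector.

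\begin{definition}
If the distinct eigenvalues of $X\in\Sym$ have multiplicities $n_1,\ldots,n_l$, the orbit dimension of $X$ is
\begin{equation*}
d(X):=\dim\{OXO^\T:\;O^\T O=I\}=\frac12\Big(N^2-\sum_i n_i^2\Big).
\end{equation*}
\end{definition}

\begin{remark}
A projection matrix of rank $s$ has $d(X)=s(N-s)$. A matrix of rank $r$ has $d(X)\leq rN-r(r+1)/2$. Every non-scalar matrix has $d(X)\geq N-1$.
\end{remark}

The measurements are
\begin{equation}\label{model}
y_i=\langle A_i,X\rangle+\nu\xi_i,\qquad i=1,\ldots,m,
\end{equation}
in which the $A_i$ are standard Gaussian vectors of $\Sym$, the $\xi_i$ are standard Gaussian numbers, all independent, and $\nu\geq0$. Algorithms work with real numbers, may draw Gaussian samples, and may diagonalize symmetric matrices.

\begin{theorem}\label{main}
For every $0<\varepsilon<1$ there are constants $N_\varepsilon,C_\varepsilon,c_\varepsilon>0$ and an algorithm with the following property. Let $N\geq N_\varepsilon$, fix $X,X'\in\Sym$, and assume that
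\begin{equation*}
m\geq(1+\varepsilon)\max\{d(X'),N-1\}.
\end{equation*}
Given the pairs $(A_i,y_i)$, a bound $R\geq\|X\|_F$, and an accuracy $0<\zeta\leq R$, the algorithm returns $\hat X$ such that
\begin{equation}\label{guarantee}
\|\hat X-X\|_F\leq\zeta+C_\varepsilon\big(\nu+\|X-X'\|_F\big)
\end{equation}
with probability at least $1-\log(3R/\zeta)\exp(-c_\varepsilon N^{1/10})$. It runs at most $C_\varepsilon(N^{1/10}+\log(R/\zeta))$ iterations, each using $O(mN^2)$ operations and one eigendecomposition.
\end{theorem}
\begin{proof}
See section \ref{sec:proof1}.
\end{proof}

Taking $X'=X$ and $R=\sqrt N$ gives the case raised in \cite{SG}.

\begin{corollary}
Let $N\geq N_\varepsilon$, $1\leq s<N$, and $0<\zeta\leq1$. Any fixed projection matrix of rank $s$ is recovered to accuracy $\zeta$ from $m\geq(1+\varepsilon)s(N-s)$ noiseless Gaussian measurements, with the probability and time of Theorem \ref{main} for $R=\sqrt N$.
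\end{corollary}

\begin{remark}
The factor $1+\varepsilon$ cannot be replaced by a number below $1$, even when the spectrum is known. Let $X$ be uniform on an orbit of dimension $d$, and apply any linear map into $\R^m$ with $m<d$. On the orbit this map is analytic, so outside a null set it has locally constant rank and fibers of positive dimension. The conditional law of $X$ given its image therefore has no atoms. Hence the best probability of reaching accuracy $\zeta$ tends to $0$ with $\zeta$.
\end{remark}

The second result covers every sampling rate, and also spectra without repeated eigenvalues. Let $\mu_X$ be the empirical eigenvalue distribution of $X$, let $\semi$ be the semicircle law on $[-2,2]$, and let $\boxplus$ denote free convolution.

\begin{definition}
For a compactly supported probability measure $\mu$, let $\rho$ be the density of $\mu\boxplus\semi$ and put
\begin{equation*}
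\varphi(\mu):=\frac{4\pi^2}{3}\int\rho(x)^3\dd x .
\end{equation*}
Let $\mu^{(t)}$ be the image of $\mu$ under $a\mapsto a/\sqrt t$. The effective dimension of $\mu$ at noise level $t>0$ is $\mathsf d_\mu(t):=1-\varphi(\mu^{(t)})$.
\end{definition}

\begin{theorem}\label{optimal}
Let $X_N\in\Sym$ satisfy $\|X_N\|\leq K$ and $\mu_{X_N}\to\mu$ weakly. Assume that $2m/N^2\to\alpha\in(0,\infty)$ and $\nu^2=\delta N$ with fixed $\delta>0$. The equation $\mathsf d_\mu(t)+\delta/t=\alpha$ has a unique solution $t_*>0$. Put $\mathsf e(\alpha):=\alpha t_*-\delta$.
\begin{enumerate}
\item[(a)] Let $\gamma>0$, and let $\varepsilon$ be small enough in terms of $\gamma,\alpha,\delta,\mu$. For $X=X_N$, the first pass of the algorithm of Theorem \ref{main} returns $\hat X$ with $N^{-1}\|\hat X-X\|_F^2\leq\mathsf e(\alpha)+\gamma$, with probability tending to $1$.
\item[(b)] Let $X$ be uniform on the orbit of $X_N$. Every estimator, including one that knows $X_N$, satisfies $\liminf N^{-1}\E\|\hat X-X\|_F^2\geq\mathsf e(\alpha)$.
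\end{enumerate}
\end{theorem}
\begin{proof}
See section \ref{sec:proof2}.
\end{proof}

Both theorems concern a matrix that is fixed before the measurements are drawn. In this respect they differ from an RIP, which holds for all matrices at once.

Heuristically, an estimate with squared error $\tau^2$ can be turned into an observation of $X$ in Gaussian noise of variance $\tau^2/m$. If denoising removes all but $d(X)$ coordinates of this noise, the new squared error is $\tau^2d(X)/m$. For very small noise this is projection onto the tangent space of the orbit. The difficulty is that it must remain true when the noise is larger than the gaps between eigenvalues. Section \ref{sec:orbit} proves that it does, section \ref{sec:iter} constructs the iteration, and section \ref{sec:proof} proves the theorems.

\section{Orbit of a Symmetric Matrix in Gaussian Noise}
\label{sec:orbit}
Let $W$ be standard Gaussian in $\Sym$, and put $S=\sqrt{2/N}\,W$, so that $\mu_S\to\semi$. For a map $\eta:\Sym\to\Sym$, define
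\begin{equation*}
\err(X):=\E\|\eta(X+S)-X\|_F .
\end{equation*}
Lipschitz constants of such maps refer to the Frobenius norm. We use Gaussian concentration, net bounds, and the Hoffman--Wielandt inequality \cite{AGZ,Ver}. We also use that a Lipschitz function on $\R$ acts on $\Sym$ with the same Lipschitz constant. The letter $C$ denotes universal constants.

\subsection{Effective dimension}
Write $G_\mu(z)=\int(z-a)^{-1}\dd\mu(a)$, $\bar\mu=\mu\boxplus\semi$, and $G=G_{\bar\mu}$. For $w=u+\ii v$ in the upper half plane $\mathbb C_+$, put
\begin{equation*}
Q(w)=\int\frac{\mathrm d\mu(a)}{|w-a|^2},\qquad \Psi(w)=w+G_\mu(w),
\end{equation*}
and let $H(u)=\inf\{v>0:Q(u+\ii v)\leq1\}$. Notice that $\im\Psi=v(1-Q)$. We use the following facts from Biane \cite{Biane}.
\begin{enumerate}
\item[(F1)] $H$ is continuous, and analytic where it is positive. The map $\psi(u)=\Psi(u+\ii H(u))$ is an increasing homeomorphism of $\R$, and $\rho(\psi(u))=H(u)/\pi$.
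\item[(F2)] $\Psi$ maps $\{w\in\mathbb C_+:Q(w)<1\}$ conformally onto $\mathbb C_+$, and $G(\Psi(w))=G_\mu(w)$ on this set.
\item[(F3)] $|G(z)|\leq1$ and $|G(z)-G(z')|\leq C|z-z'|^{1/3}$ on the closed upper half plane.
\end{enumerate}
Cauchy's theorem gives $\int_\R G^3\dd x=0$. Since $\im G=-\pi\rho$ on $\R$, taking imaginary parts yields
\begin{equation}\label{cubic}
\int(\re G)^2\dd\bar\mu=\frac{\varphi(\mu)}4,\qquad \int(\im G)^2\dd\bar\mu=\frac{3\varphi(\mu)}4 .
\end{equation}
In particular $0\leq\varphi\leq1$. By (F3), weak convergence of measures $\mu$ supported in a fixed interval implies uniform convergence of $\rho$, and hence convergence of $\varphi$.

\begin{lemma}\label{area}
The function $\mathsf d_\mu$ is continuous, nonincreasing, and tends to $0$ at infinity. If $\mu=\sum_ip_i\delta_{a_i}$ is finitely supported, then
\begin{equation}\label{areaformula}
\varphi(\mu)=\frac8\pi\iint_{\mathbb C_+}v^2\,(Q-1)_+\dd u\dd v\geq\sum_ip_i^2 .
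\end{equation}
Consequently $\mathsf d_{\mu_X}(t)\leq2d(X)/N^2$ for every $X\in\Sym$ and $t>0$.
\end{lemma}
\begin{proof}
Let $\mu$ be finitely supported, and write $\Psi=\Psi_1+\ii\Psi_2$. On an interval where $H>0$, put
\begin{equation*}
\Theta(u)=\int_0^{H(u)}3v^2\,\Psi_1(u+\ii v)\dd v .
\end{equation*}
We have $\partial_u\Psi_1=\partial_v\Psi_2$, and $\Psi_2=0$ at $v=H(u)$. Differentiating and integrating by parts in $v$ gives $\Theta'=(H^3)'\psi-6\int_0^Hv\Psi_2\dd v$. Therefore
\begin{equation*}
(H^3\psi-\Theta)'=H^3\psi'-6\int_0^Hv^2(Q-1)\dd v .
\end{equation*}
Because $|\Psi_1|\leq|u|+1/v$, the function $H^3\psi-\Theta$ tends to $0$ at both ends of each maximal such interval. Summing over these intervals,
\begin{equation}\label{green}
\int H^3\psi'\dd u=6\iint v^2(Q-1)_+\dd u\dd v .
\end{equation}
By (F1) the left side is $\pi^3\int\rho^3$, which proves the identity in \eqref{areaformula}.

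For nonnegative numbers $x_i$ we have $(\sum_ix_i-1)_+\geq\sum_i(x_i-1)_+$. Apply this to $x_i=p_i/|w-a_i|^2$. In polar coordinates around $a_i$, the $i$th term contributes
\begin{equation*}
\frac8\pi\cdot\frac\pi2\int_0^{\sqrt{p_i}}(p_i-r^2)\,r\dd r=p_i^2 .
\end{equation*}
This proves the inequality. Dilation does not change the masses $p_i$, so the bound on $\mathsf d_{\mu_X}$ follows.

A change of variables gives $\varphi(\mu^{(t)})=\frac{8}{\pi t^2}\iint v^2(tQ-1)_+$. By scaling, it is enough to show that the derivative at $t=1$ is nonnegative. By \eqref{green}, this derivative equals
\begin{equation*}
\frac8\pi\iint_{Q>1}v^2\big(1-(Q-1)\big)\dd u\dd v=\frac4{3\pi}\int H^3(2-\psi')\dd u .
\end{equation*}
Along the graph of $H$ we have $\psi'=\Psi'\cdot(1+\ii H')$. Thus $1/\psi'=\re(1/\Psi')$ wherever $\psi'\neq0$. On the graph $|\Psi'-1|\leq Q=1$, which gives $\re(1/\Psi')\geq1/2$ and $\psi'\leq2$, a bound also found in \cite{HZ}.

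Monotonicity for general $\mu$, continuity in $t$, and the limit at infinity follow from the continuity of $\varphi$ and from $\varphi(\delta_0)=1$.
\end{proof}

The quantity $\varphi$ is the free Fisher information of $\bar\mu$, and $1-\sum p_i^2$ is the free entropy dimension of $\mu$ \cite{Voi1,Voi2}.

\subsection{Denoising for an arbitrary spectrum}
\begin{lemma}\label{general}
For every $\gamma>0$ there is $L$ such that, for all large $N$, an explicit $L$-Lipschitz map $\eta$ satisfies
\begin{equation*}
\err(X)^2\leq N\big(\mathsf d_{\mu_X}(1)+\gamma\big)\qquad\text{for every }X\in\Sym .
\end{equation*}
\end{lemma}
\begin{proof}
Fix a small $b>0$. Write $G_Y=G_{\mu_Y}$, and define
\begin{equation*}
h_Y(x)=2\re G_Y(x+\ii b),\qquad \eta(Y)=Y-h_Y(Y).
\end{equation*}
We have $|h_Y'|\leq2/b^2$ and $\sup|h_Y-h_{Y'}|\leq2\|Y-Y'\|_F/(b^2\sqrt N)$. Hence $\eta$ is Lipschitz with $L=1+4/b^2$.

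Let $Y=X+S$ and $\mu=\mu_X$. All estimates below are uniform in $X$. For $\im z=b$, put $\mathcal R=(z-Y)^{-1}$. Gaussian integration by parts gives
\begin{equation}\label{stein}
\E[S\mathcal R]=\E[G_Y(z)\mathcal R]+N^{-1}\E[\mathcal R^2].
\end{equation}
As a function of $W$, $G_Y(z)$ is $O_b(1/N)$-Lipschitz. With $w=z-\E G_Y(z)$, the identity $(z-X-S)\mathcal R=I$ therefore gives $\|(w-X)\E\mathcal R-I\|=O_b(1/N)$. Since $\im w\geq b$, we obtain $\E G_Y(z)=G_\mu(w)+O_b(1/N)$, that is, $\Psi(w)=z+O_b(1/N)$. For large $N$ this point lies in $\mathbb C_+$, so (F2) applies and
\begin{equation}\label{pastur}
\E G_Y(z)=G(z)+O_b(1/N),\qquad \mathbb P\big(|G_Y(z)-G(z)|>N^{-1/2}\big)\leq C\mathrm e^{-c_bN}.
\end{equation}

Put $h(x)=2\re G(x+\ii b)$. On the event $\|S\|\leq3$, the eigenvalues of $Y$ lie within distance $3$ of those of $X$. This deterministic set has a $1/N$-net of size $O(N^2)$. A union bound in \eqref{pastur}, together with the boundedness of $h_Y$ and $h$, gives $N^{-1}\E\|h_Y(Y)-h(Y)\|_F^2=o(1)$. It remains to evaluate $N^{-1}\E\|S-h(Y)\|_F^2$.

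First, $N^{-1}\E\|S\|_F^2=1+1/N$. Second, $h(Y)=-2\re\int(x+\ii b-Y)^{-1}\dd\bar\mu(x)$, so \eqref{stein} and \eqref{pastur} give
\begin{equation*}
N^{-1}\E\tr(Sh(Y))=-2\int\re\big(G(x+\ii b)^2\big)\dd\bar\mu(x)+o(1).
\end{equation*}
Third, $\E\int h^2\dd\mu_Y=\int h^2\dd\bar\mu+o(1)$. To see this, notice that $h^2$ is bounded, Lipschitz, and integrable on $\R$, with bounds that depend only on $b$. Convolving it with the Poisson kernel at a small height $b'$ changes it uniformly little. After this convolution the two integrals differ by $O_{b,b'}(1/N)$, by \eqref{pastur} at height $b'$.

By (F3), replacing $G(x+\ii b)$ by $G(x)$ costs $O(b^{1/3})$. Together with \eqref{cubic}, we conclude that
\begin{align*}
N^{-1}\E\|\eta(Y)-X\|_F^2
&=1+4\int\big(2(\re G)^2-(\im G)^2\big)\dd\bar\mu+O(b^{1/3})+o(1)\\
&=1-\varphi(\mu)+O(b^{1/3})+o(1).
\end{align*}
Choose $b$ small and apply Jensen's inequality.
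\end{proof}

\subsection{Denoising when one eigenvalue dominates}
The additive term in Lemma \ref{general} is too large when $d(X)\ll N^2$. In that case $X$ is a scalar matrix plus a matrix of low rank, and we use another map.

\begin{lemma}\label{spiked}
For every $\gamma>0$ there are $L$ and $c_0>0$ such that the following holds for all large $N$ and $1\leq r\leq c_0N$. An explicit $L$-Lipschitz map $\eta$ satisfies $\err(X)^2\leq(2+\gamma)r$ whenever $\operatorname{rank}(X-aI)\leq r$ for some $a\in\R$.
\end{lemma}
\begin{proof}
Fix $0<\kappa<1/10$. Let $f$ be the continuous odd function that vanishes on $[0,2+\kappa]$, equals $\sqrt{\lambda^2-4}$ for $\lambda\geq2+2\kappa$, and is linear in between. Let $\hat a$ be the mean of the eigenvalues of $Y$ after removing the $r$ largest and the $r$ smallest. Define
\begin{equation*}
\eta(Y)=\hat aI+f(Y-\hat aI).
\end{equation*}
Since $\hat a$ is $(N-2r)^{-1/2}$-Lipschitz, $\eta$ has a Lipschitz constant that depends only on $\kappa$. It commutes with adding scalar matrices, so we may take $a=0$. Write $X=V\Lambda V^\T$, in which $V$ has $r$ orthonormal columns, and let $Y=X+S$.

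Below, $o(1)$ refers to $N\to\infty$ and $r/N\to0$, with $\kappa$ fixed, uniformly in $\Lambda$. Fix a compact family of continuous functions $p$ on $[-2-\kappa/2,2+\kappa/2]$. With probability at least $1/2$ we have $\|S\|\leq2+\kappa/2$, $|\tr S|\leq10$, and
\begin{equation}\label{isotropic}
\sup_p\Big\|V^\T p(S)V-\Big(\int p\dd\semi\Big)I\Big\|=o(1).
\end{equation}
Indeed, the eigenvectors of $S$ are Haar distributed and independent of its eigenvalues. For one function $p$, \eqref{isotropic} follows from the semicircle law, concentration on the sphere, and a net of size $9^r$. Compactness reduces the family to finitely many functions. We work on this event, for the family of all functions $p$ used below, and write $g=G_\semi$.

The squared error of $f(Y)$ is the sum of $\|(X-f(\lambda))u\|^2$ over an orthonormal eigenbasis $Yu=\lambda u$. We split it into two parts.

First we consider eigenvalues with $|\lambda|>2+\kappa$. By Weyl's inequalities there are at most $r$ of them. For each one, $u=(\lambda-S)^{-1}Xu$ and $Xu$ lies in the range of $V$. Also $(X-f(\lambda))u=(\lambda-f(\lambda)-S)u$, and $|\lambda-f(\lambda)|\leq3$. Apply \eqref{isotropic} to $(1-x/\lambda)^{-2}$ and to $(\lambda-f(\lambda)-x)^2(1-x/\lambda)^{-2}$. This gives
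\begin{equation*}
\|(X-f(\lambda))u\|^2=\frac{\int(\lambda-x-f(\lambda))^2(\lambda-x)^{-2}\dd\semi(x)}{\int(\lambda-x)^{-2}\dd\semi(x)}+o(1).
\end{equation*}
We have $\lambda=g+1/g$ and $-g'=g^2/(1-g^2)$. Thus, under the law proportional to $(\lambda-x)^{-2}\dd\semi(x)$, the variable $\lambda-x$ has mean $1/g-g=\operatorname{sign}(\lambda)\sqrt{\lambda^2-4}$ and variance $1-g^2\leq1$. The mean differs from $f(\lambda)$ by at most $C\sqrt\kappa$. These eigenvalues therefore contribute at most $r(1+C\kappa+o(1))$.

The remaining eigenvalues contribute $\|X\Pi\|_F^2\leq r\|X\Pi X\|$, in which $\Pi$ is the spectral projection of $Y$ onto $[-2-\kappa,2+\kappa]$. Let $\chi$ be the indicator of $\mathcal I=[-2-2\kappa,2+2\kappa]$ convolved with the Poisson kernel at height $b=\kappa^3$. Then
\begin{equation*}
(1-\kappa^2)X\Pi X\preceq X\chi(Y)X=-\frac1\pi\int_{\mathcal I}\im\big(X(x+\ii b-Y)^{-1}X\big)\dd x .
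\end{equation*}
For $z\in\mathcal I+\ii b$, put $M=(V^\T(z-S)^{-1}V)^{-1}$. By \eqref{isotropic}, $M=g(z)^{-1}I+o(1)$. The resolvent identity gives $V^\T(z-Y)^{-1}V=(M-\Lambda)^{-1}$, whose norm is at most $1/b$. Moreover,
\begin{equation*}
\Lambda(M-\Lambda)^{-1}\Lambda=M(M-\Lambda)^{-1}M-M-\Lambda .
\end{equation*}
Since $\im(1/g(z))\geq b$, replacing $M$ by $g(z)^{-1}I$ changes this expression by $o(1)$, uniformly in $\Lambda$. Hence
\begin{equation*}
\|X\chi(Y)X\|\leq\sup_{\theta\in\R}\,\theta^2\int\chi\dd\sigma_\theta+o(1),
\end{equation*}
in which $\sigma_\theta$ is the probability measure with Cauchy transform $(1/g-\theta)^{-1}$. This measure has mass $\min\{1,\theta^{-2}\}$ on $[-2,2]$. For $|\theta|>1$ the rest is an atom at $\lambda_\theta=\theta+1/\theta$. Thus
\begin{equation*}
\theta^2\int\chi\dd\sigma_\theta\leq1+(\theta^2-1)_+\,\chi(\lambda_\theta).
\end{equation*}
If $|\lambda_\theta|\leq2+3\kappa$, then $\theta^2-1\leq C\sqrt\kappa$. Otherwise $\chi(\lambda_\theta)\leq Cb/(\kappa\lambda_\theta)^2\leq C\kappa/\theta^2$. The two parts together give
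\begin{equation*}
\|f(Y)-X\|_F^2\leq r\big(2+C\sqrt\kappa+o(1)\big).
\end{equation*}

Finally, interlacing gives $|\hat a|\leq(|\tr S|+2r\|S\|)/(N-2r)\leq Cr/N$. Hence $\|\eta(Y)-f(Y)\|_F=O_\kappa(r/\sqrt N)=o(\sqrt r)$. We have bounded the median of $\|\eta(Y)-X\|_F$. By Gaussian concentration, its mean exceeds its median by at most $CL/\sqrt N$. Choose $\kappa$ small, and then $c_0$ small.
\end{proof}

\section{Recovery Iteration}
\label{sec:iter}
In this section, $\eta$ is any $L$-Lipschitz map with $L\geq1$, and $m\geq N-1$. Put $T=\lfloor N^{1/10}\rfloor$ and $k=\lfloor N^{4/5}\rfloor$. We set aside $T+2$ batches of $k$ measurements, which leaves $m_0=(1-o(1))m$.

Each pair $(A_i,\xi_i)$ is a standard Gaussian vector in $\Sym\times\R$. Let $\mathsf A$ be the matrix whose rows are the $m_0$ remaining pairs divided by $\sqrt{m_0}$. Let $\mathsf B_0,\ldots,\mathsf B_{T+1}$ be the corresponding matrices of the batches, divided by $\sqrt k$. For an estimate $Z$, define
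\begin{equation*}
e(Z)=(X-Z,\nu),\qquad \tau(Z)^2=\|e(Z)\|^2=\|X-Z\|_F^2+\nu^2 .
\end{equation*}
The vectors $\mathsf Ae(Z)$ and $\mathsf B_je(Z)$ consist of scaled residuals $y_i-\langle A_i,Z\rangle$, so the algorithm can compute them. It can also compute the $\Sym$ component of $\mathsf A^\T u$ for any $u$.

A \emph{pass} starts from a matrix $X_0$. Writing $e_j=e(X_j)$, it performs the following steps for $j=0,\ldots,T-1$.
\begin{enumerate}
\item Apply the Gram--Schmidt process to $\mathsf Ae_0,\ldots,\mathsf Ae_j$, discarding dependent vectors. Call the result $u_1,\ldots,u_l$.
\item Do the same with $\mathsf B_je_0,\ldots,\mathsf B_je_j$, and let $\hat c$ be the coordinates of $\mathsf B_je_j$ in the resulting basis. If $\hat c=0$ or the two bases differ in size, put $X_{j+1}=X_j$ and skip step 3. Otherwise scale $\hat c$ up so that $\|\hat c\|$ becomes the next integer power of $1+N^{-1/4}$.
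\item Let $Y_j$ be $X_j$ plus the $\Sym$ component of $\mathsf A^\T\sum_i\hat c_iu_i$. Put
\begin{equation*}
\lambda_j=\|\hat c\|\sqrt{N/(2m_0)},\qquad X_{j+1}=\lambda_j\,\eta(Y_j/\lambda_j).
\end{equation*}
\end{enumerate}
The pass returns the iterate among $X_0,\ldots,X_T$ that minimizes $\|\mathsf B_Te_j\|$. Steps 1 and 2 take the place of the Onsager correction of AMP.

\begin{lemma}\label{step}
Let $N$ be large, let $X_0$ be independent of the measurements, and write $\tau_j=\tau(X_j)$. With probability at least $1-\mathrm e^{-T/2}$, both of the following hold.
\begin{enumerate}
\item[(i)] For every $j<T$ with $\tau_j>0$ and $\mathrm e^{-T}\tau_0\leq\tau_j\leq\tau_0$, we have $\lambda_j=(1+O(N^{-1/4}))\tau_j\sqrt{N/(2m_0)}$ and
\begin{equation}\label{onestep}
\|X_{j+1}-X\|_F\leq\lambda_j\err(X/\lambda_j)+CLN^{-1/4}\tau_j .
\end{equation}
\item[(ii)] The returned matrix $Z$ satisfies $\tau(Z)\leq(1+CN^{-1/4})\min_j\tau_j$.
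\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $X_0$. Let $v_1,v_2,\ldots$ be obtained by the Gram--Schmidt process from $e_0,e_1,\ldots$, discarding dependent vectors. We reveal $\mathsf A$ in the order $\mathsf Av_1,\mathsf A^\T u_1,\mathsf Av_2,\mathsf A^\T u_2,\ldots$. Each $v_l$ is determined by the earlier answers and by the batches, which are independent of $\mathsf A$.

Given the first $l-1$ rounds, the block of $\mathsf A$ that is orthogonal to $u_1,\ldots,u_{l-1}$ on the left and to $v_1,\ldots,v_{l-1}$ on the right still has independent $\mathcal N(0,1/m_0)$ entries. The component of $\mathsf Av_l$ orthogonal to the earlier $u_i$ is therefore $\chi_lu_l$, in which $m_0\chi_l^2$ is chi-square with $m_0-l+1$ degrees of freedom. In particular $\chi_l>0$ almost surely, so step 1 discards the same indices.

For $i<l$ we have $\mathsf Av_i\in\operatorname{span}(u_1,\ldots,u_i)$, and hence $\langle u_l,\mathsf Av_i\rangle=0$. The component of $\mathsf A^\T u_l$ orthogonal to $v_1,\ldots,v_l$ has not been revealed and is Gaussian. Completing it with independent Gaussian coordinates gives
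\begin{equation*}
\mathsf A^\T u_l=\chi_lv_l+m_0^{-1/2}(I-\Pi_l)g_l .
\end{equation*}
Here $\Pi_l$ projects onto $\operatorname{span}(v_1,\ldots,v_l)$, and $g_l$ is standard Gaussian given the past. Thus $g_1,\ldots,g_T$ are independent, where we add independent vectors if there are fewer than $T$ rounds. Except with probability $CT\mathrm e^{-T}$, chi-square bounds give
\begin{equation}\label{rep}
\|\mathsf A^\T u_l-v_l-m_0^{-1/2}g_l\|\leq C\sqrt{T/m_0}\qquad\text{for all }l.
\end{equation}

At step $j$, let $V=[v_1,\ldots,v_l]$ and $e_j=Vc$, so that $\|c\|=\tau_j$. The batch $\mathsf B_j$ is independent of $V$. Hence the two bases have equal size almost surely. Before scaling, $\hat c=Uc$, in which $U$ is the triangular factor in the QR decomposition of the Gaussian matrix $\mathsf B_jV$. Above the diagonal its entries are $\mathcal N(0,1/k)$, and $kU_{ii}^2$ is chi-square with $k-i+1$ degrees of freedom. Except with probability $CT^3\mathrm e^{-T}$, every entry of $U-I$, at every step, is at most $C\sqrt{T/k}$ in magnitude. Thus, also after scaling,
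\begin{equation*}
\|\hat c-c\|\leq CN^{-1/4}\tau_j .
\end{equation*}

Let $W_i$ be the $\Sym$ component of $g_i$. For a unit vector $a\in\R^T$, put $S(a)=\sqrt{2/N}\sum_ia_iW_i$. The last bound and \eqref{rep} give
\begin{equation}\label{effective}
\|Y_j-X-\lambda_jS(a)\|_F\leq CN^{-1/4}\tau_j,\qquad a=\hat c/\|\hat c\|,
\end{equation}
in which $a$ is padded with zeros.

The pair $(\lambda_j,a)$ depends on the $W_i$, so we need a bound that is uniform in this pair. For fixed $\lambda$ and $a$, the matrix $S(a)$ has the law of $S$. Hence
\begin{equation*}
\|\eta(X/\lambda+S(a))-X/\lambda\|_F\leq\err(X/\lambda)+LN^{1/4}\sqrt{2/N}
\end{equation*}
except with probability $\mathrm e^{-\sqrt N/2}$. Under the assumption on $\tau_j$, the rounding in step 2 confines $\lambda_j$ to a deterministic set of $O(TN^{1/4})$ values. The unit sphere of $\R^T$ has an $N^{-2}$-net of size $(3N^2)^T$. We take a union bound over these two sets, and pass from the net to the sphere using $\|W_i\|_F\leq2N$. Except with probability $\mathrm e^{-T}$, the displayed bound then holds for all these $\lambda$ and all $a$, with its last term doubled. Multiplying by $\lambda_j$ and using \eqref{effective} and $m_0\geq N/2$ proves \eqref{onestep}.

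For (ii), the iterates are independent of $\mathsf B_T$. Thus $\|\mathsf B_Te_j\|=(1\pm N^{-1/4})\tau_j$ for each $j$, except with probability $2\exp(-N^{3/10}/C)$.
\end{proof}

\section{Proof of Main Result}
\label{sec:proof}

\subsection{Proof of Theorem \ref{main}}
\label{sec:proof1}
\begin{proof}
We choose $\eta$, show that one pass contracts the error, and then show that passes can be repeated on the same measurements.

Put $D=m/(1+\varepsilon)$. Let $c_0$ be given by Lemma \ref{spiked} with $\gamma=\varepsilon/4$, and let $c_1=\min\{c_0/2,\varepsilon/32\}$.

If $D\geq c_1N^2$, take $\eta$ from Lemma \ref{general} with $\gamma=\varepsilon c_1/2$. If $D<c_1N^2$, take $\eta$ from Lemma \ref{spiked} with $r=\lfloor D/((1-2c_1)N)\rfloor$, which lies in $[1,c_0N]$ for large $N$. In the second case, let $N-r'$ be the largest eigenvalue multiplicity of $X'$. From $d(X')\geq Nr'/2$ we get $r'\leq2c_1N$. Then $d(X')\geq r'(N-r')$ gives $r'\leq r$.

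The choice of $\eta$ depends only on $m$, $N$, and $\varepsilon$. In both cases, using Lemma \ref{area} in the first,
\begin{equation*}
\err(X'/\lambda)^2\leq\Big(1+\frac\varepsilon4\Big)\frac{2D}N\qquad\text{for every }\lambda>0 .
\end{equation*}
Also $\lambda\err(X/\lambda)\leq\lambda\err(X'/\lambda)+(L+1)\|X-X'\|_F$. Notice that $\sqrt{(1+\varepsilon/4)/(1+\varepsilon)}\leq1-3\varepsilon/16$. For large $N$, \eqref{onestep} therefore gives
\begin{equation*}
\tau_{j+1}\leq\Big(1-\frac\varepsilon8\Big)\tau_j+\phi,\qquad \phi:=\nu+(L+1)\|X-X'\|_F .
\end{equation*}
Thus $\tau_j$ decreases by the factor $1-\varepsilon/16$ at each step, until it is at most $\max\{16\phi/\varepsilon,\mathrm e^{-T}\tau_0\}$. Put $q=2(1-\varepsilon/16)^T$ and $\phi'=32\phi/\varepsilon$. By Lemma \ref{step}, a pass whose start is independent of the measurements returns $Z$ with
\begin{equation}\label{pass}
\tau(Z)\leq\max\{q\tau_0,\phi'\}
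\end{equation}
with probability at least $1-\mathrm e^{-T/2}$.

We now describe the full algorithm. Let $R_p=q^{p/2}R$, and let $P$ be the least positive integer with $R_P\leq\zeta/2$. The first pass starts from $0$ and returns $Z_1$. For $1\leq p<P$, pass $p+1$ starts from
\begin{equation*}
Z_p+q^{-1/4}R_pW'_p,
\end{equation*}
in which $W'_p$ is a fresh standard Gaussian vector of $\Sym$, and returns $Z_{p+1}$. All passes use the same measurements. The output $\hat X$ is the matrix $Z_p$ that minimizes $\|\mathsf B_{T+1}e(Z_p)\|$. The number of iterations is $PT$, which has the stated size.

Call pass $p$ successful if $\tau(Z_p)\leq\max\{R_p,\phi'\}$. For the first pass $\tau_0\leq R+\nu$, so \eqref{pass} implies success.

Suppose that $\tau(Z_p)\leq R_p$. Given the measurements and $Z_p$, the start of the next pass is within total variation distance $q^{1/4}$ of
\begin{equation*}
X+q^{-1/4}R_pW'_p .
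\end{equation*}
This ideal start is independent of the measurements, so \eqref{pass} applies to it. Except with probability $\mathrm e^{-N}$, it has $\tau_0\leq2Nq^{-1/4}R_p+\nu$. For large $N$ we have $4Nq^{1/4}\leq1$, and then $q\tau_0\leq\max\{R_{p+1},\phi'\}$. Consequently,
\begin{equation*}
\mathbb P\big(\tau(Z_p)\leq R_p\text{ and pass }p+1\text{ is not successful}\big)\leq q^{1/4}+\mathrm e^{-T/2}+\mathrm e^{-N}.
\end{equation*}

Apply this up to the first index $p$ for which $R_p<\phi'$ or $p=P$. Except with probability $P\exp(-c_\varepsilon N^{1/10})$, that pass gives $\tau(Z_p)\leq\max\{\zeta/2,\phi'\}$. The matrices $Z_p$ are independent of $\mathsf B_{T+1}$. As in Lemma \ref{step}(ii), the final selection loses at most a factor $2$, except with probability $2P\exp(-N^{3/10}/C)$. This proves \eqref{guarantee}. Since $P\leq2\log(3R/\zeta)$, the probability bound follows after decreasing $c_\varepsilon$.
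\end{proof}

\subsection{Proof of Theorem \ref{optimal}}
\label{sec:proof2}
\begin{proof}
By Lemma \ref{area}, the function $\mathsf d_\mu(t)+\delta/t$ is continuous and strictly decreasing from $\infty$ to $0$. Hence $t_*$ exists, is unique, and depends continuously on $\alpha$.

\emph{Part (a).} For small $\varepsilon$ we have $D\geq c_1N^2$, so the algorithm uses Lemma \ref{general} with accuracy at most $\varepsilon$. The monotone functions $\mathsf d_{\mu_{X_N}}$ converge to the continuous function $\mathsf d_\mu$, hence uniformly on compact subsets of $(0,\infty)$. Put $t_j=\tau_j^2/(\alpha N)$. Then $t_j\geq\delta/\alpha$, $t_0\leq(K^2+\delta)/\alpha$, and $\lambda_j^2=(1+o(1))t_j$. As long as $t_j\leq t_0$, \eqref{onestep} gives
\begin{equation*}
\frac{t_{j+1}}{t_j}\leq\frac1\alpha\Big(\mathsf d_\mu(t_j)+\frac\delta{t_j}+\varepsilon+o(1)\Big).
\end{equation*}
For $t\geq t_*+\gamma/(2\alpha)$ we have $\mathsf d_\mu(t)+\delta/t\leq\alpha-c$, with $c>0$ independent of $\varepsilon$. If $\varepsilon<c/2$, then $t_j$ decreases geometrically until it is below $t_*+\gamma/(2\alpha)$. Lemma \ref{step}(ii) finishes part (a).

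\emph{Part (b).} We first bound the mutual information of the Gaussian channel from below. Write $\Sigma(\pi)=\iint\log|x-x'|\dd\pi(x)\dd\pi(x')$, and put
\begin{equation*}
J(t)=2\Sigma(\mu^{(t)}\boxplus\semi)+\frac12 .
\end{equation*}
If $\rho_t$ is the density of the free convolution of $\mu$ with the semicircle law of variance $t$, Voiculescu's identity \cite{Voi1} states that $\frac{\mathrm d}{\mathrm dt}\Sigma(\rho_t)=\frac{2\pi^2}3\int\rho_t^3$. Equivalently, $J'(t)=-\mathsf d_\mu(t)/t$. Since $\Sigma(\semi)=-1/4$, we have $J(\infty)=0$, and so $J\geq0$. We claim that
\begin{equation}\label{channel}
\liminf\frac4{N^2}\,I(X;X+\sqrt t\,S)\geq J(t).
\end{equation}
The corresponding limit appears in \cite{PBM,MTMKZ}. We prove the direction that we need, taking $t=1$ by scaling.

The likelihood ratio of $Y=X+S$ with respect to $S$ is
\begin{equation*}
\mathcal L(Y)=\E_{\tilde X}\exp\Big(\frac N2\langle Y,\tilde X\rangle-\frac N4\|\tilde X\|_F^2\Big),
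\end{equation*}
with $\tilde X$ uniform on the orbit, and $I(X;Y)=\frac N4\|X\|_F^2-\E\log\mathcal L(Y)$. The function $\log\mathcal L$ depends only on $\mu_Y$, and is $KN^2/2$-Lipschitz in the Wasserstein distance $\mathcal W_1$. Because $\E\mathcal L(S)=1$, every event of probability $p$ for $S$ contains a point where $\mathcal L\leq1/p$. For every $h>0$, this gives
\begin{equation*}
\log\mathcal L(Y)\leq-\log\mathbb P\big(\mathcal W_1(\mu_S,\bar\mu)\leq h\big)+\frac{KN^2}2\big(h+\mathcal W_1(\mu_Y,\bar\mu)\big).
\end{equation*}
By \cite{BAG}, $\mu_S$ satisfies a large deviation principle in the weak topology, with speed $N^2$ and rate function $\frac14\int x^2\dd\pi-\frac12\Sigma(\pi)-\frac38$. Its lower bound also applies to $\mathcal W_1$ balls. Indeed, the two topologies agree on measures with second moment at most $M$, and the complement has probability at most $\mathrm e^{-MN^2/C}$ for large $M$. Finally, $\E\mathcal W_1(\mu_Y,\bar\mu)\to0$ and $\int x^2\dd\bar\mu=1+\int x^2\dd\mu$. Letting $N\to\infty$ and then $h\to0$ proves \eqref{channel}.

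Next we integrate the curve $\mathsf e$. Put
\begin{equation*}
F(\beta,t)=J(t)+\beta\log\frac{\beta t}\delta-\beta+\frac\delta t\geq0 .
\end{equation*}
Since $t\,\partial_tF=\beta-\mathsf d_\mu(t)-\delta/t$, the unique minimizer in $t$ is $t_*(\beta)$. The derivative of $\min_tF$ in $\beta$ is therefore $\log(1+\mathsf e(\beta)/\delta)$, and
\begin{equation}\label{curve}
\int_0^\beta\log\Big(1+\frac{\mathsf e(u)}\delta\Big)\dd u\leq\min_tF(\beta,t)\leq F(\beta,\delta/\beta)=J(\delta/\beta).
\end{equation}

Let $N\mathsf e_N(u)$ be the minimum mean square error from $\lfloor uN^2/2\rfloor$ measurements. The function $\mathsf e_N$ is nonincreasing and at most $K^2$. Part (a) holds uniformly on the orbit, so projecting its output onto the ball of radius $K\sqrt N$ shows that
\begin{equation}\label{upper}
\limsup\mathsf e_N(u)\leq\mathsf e(u)\qquad\text{for every }u>0.
\end{equation}

Fix $\beta>4$, and let $I_\beta$ be the information about $X$ in $\lfloor\beta N^2/2\rfloor$ measurements, given the $A_i$. By the Gaussian maximum entropy bound and Jensen's inequality, one more measurement at rate $u$ adds at most $\frac12\log(1+\mathsf e_N(u)/\delta)$ to the information. Hence
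\begin{equation*}
\frac{4I_\beta}{N^2}\leq\int_0^\beta\log\Big(1+\frac{\mathsf e_N(u)}\delta\Big)\dd u .
\end{equation*}
On the other hand, with probability tending to $1$, the smallest singular value of the measurement map is at least $(\sqrt\beta-2)N/\sqrt2$. On this event, least squares followed by the addition of independent noise produces $X+\sqrt{t'}S$, with $t'=\delta/(\sqrt\beta-2)^2$. By \eqref{channel}, $\liminf4I_\beta/N^2\geq J(t')$. Combining this with \eqref{curve} and $|J'(t)|\leq1/t$, we obtain
\begin{equation}\label{deficit}
\liminf_{N\to\infty}\int_0^\beta\log\frac{\delta+\mathsf e_N(u)}{\delta+\mathsf e(u)}\dd u\geq-\log\frac\beta{(\sqrt\beta-2)^2}.
\end{equation}

Suppose that (b) fails. By the monotonicity of $\mathsf e_N$ and the continuity of $\mathsf e$, along a subsequence we have $\mathsf e_N\leq\mathsf e-c$ on a fixed interval just above $\alpha$, for some $c>0$. By \eqref{upper} and Fatou's lemma, for all large $\beta$ the left side of \eqref{deficit} is then at most a negative constant independent of $\beta$. The right side tends to $0$ as $\beta\to\infty$, which is a contradiction.
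\end{proof}

\section{Conclusion}
For Gaussian measurements of a fixed large symmetric matrix, all the structure carried by repeated eigenvalues can be used efficiently, without knowing that structure in advance. In particular, $(1+\varepsilon)s(N-s)$ measurements recover an $s$ dimensional subspace of $\R^N$, for every $1\leq s<N$. The reason is the area formula of Lemma \ref{area}: the effective dimension of a spectrum can only decrease as noise is added.

Some limitations remain. The threshold $N_\varepsilon$ is not explicit and may be large, and the algorithm was designed for its proof, with no attempt at practical tuning. We have not treated non-Gaussian measurements, recovery from $d(X)+1$ measurements, or efficient recovery of all matrices of an orbit from one draw of the measurements.

\end{document}
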